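\documentclass[preprint,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,a4wide,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks[3]
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}
\title{One near-optimal jump test for all light-tailed i.i.d.\ microstructure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smallest detectable price jump depends on the law of the microstructure noise. Up to logarithms, its order is $n^{-1/4}$ for Gaussian noise and $n^{-1/3}$ for exponential noise, and the known tests are built for one noise model or the other. We show that not knowing the noise law costs at most a power of $\log n$ in the sample size.

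We consider $n$ equidistant observations, with exogenous i.i.d.\ noise, of an It\^o semi-martingale that has finitely many jumps and, between them, a volatility as regular as Brownian motion. We construct one test that does not depend on the noise law. Its size tends to zero for every law. For every law with an exponential moment, it consistently detects all jumps that are at least as large as the smallest jump visible to an oracle with $n/\lceil\log n\rceil^{30}$ observations. The oracle knows the noise law, the volatility, and the time and size of the jump. No density, shape or support condition is imposed. An online version matches the oracle's detection delay up to logarithmic factors, provided that this delay is below $\sqrt n$ observations by a logarithmic factor.

For boundary exponents $\alpha<2$ the same test attains the rate $n^{-1/(2+\alpha)}$ up to logarithms, without moment conditions. Examples with $n$-dependent noise show that the Hellinger modulus does not determine the optimal rate, and that the general result needs a tail condition. The results are asymptotic, and the test is not computationally efficient.
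\end{abstract}

\begin{keyword}
Adaptive testing\sep high-frequency data\sep limit order book\sep market microstructure\sep price jumps
\end{keyword}
\end{frontmatter}

\section{Introduction}
High-frequency log-prices are usually described by
\begin{align}\label{model}
Y_i=X_{i/n}+\epsilon_i,\qquad 0\le i\le n,
\end{align}
with a latent semi-martingale $(X_t)$ and microstructure noise $(\epsilon_i)$. How small a jump of $(X_t)$ can be found depends on the law $F$ of the noise. In the classical model of centered market microstructure noise (MMN), local averages find jumps of order $n^{-1/4}$, up to logarithms, see \citet{lm12}. For Gaussian noise this rate is optimal, see \citet{koike} and \citet{bnw}. For the one-sided limit order microstructure noise (LOMN) of \citet{bjr}, \citet{bhr} prove that local minima find jumps of order $n^{-\beta}$ for every $\beta<1/3$. They also show that local minima raise an alarm sooner.

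These gains require that the right noise model be chosen in advance. \citet{bhr} apply both models to one order book and sometimes obtain conflicting decisions. They ask for a theory with more general noise, and they conjecture that the extreme value index at the boundary affects the smallest detectable jump. \citet{bgj} fit Gamma noise to order prices and find that the boundary exponent differs between stocks. They leave its consequences for jumps, and adaptive inference, to future work. Moreover, a boundary is only one of many informative features that a noise law can have. Atoms, interior discontinuities, lattice structure and fast oscillations also carry information on the price, and each seems to call for a different statistic.

This work shows that, as far as rates are concerned, no such choice has to be made. We compare with an oracle that knows $F$, the volatility, the price path before the jump, and the time and size of the jump. Let $\rho_N(F)$ be the smallest jump against which this oracle has non-negligible power, given $N$ observations per unit of time and unit volatility. Our main result, Theorem~\ref{thm:test}, provides one test, constructed without knowledge of $F$, that is consistent against all jumps of absolute size at least
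\[
\rho_{N_n}(F),\qquad N_n=n/\lceil\log n\rceil^{30}.
\]
This holds for \emph{every} law $F$ with an exponential moment, be it smooth, one-sided, discrete or singular, and also for sequences of laws with a common exponential moment bound. The jump times are unknown, and the volatility is stochastic and may show leverage. Under the null hypothesis the method recovers the price path with the same precision, up to an additive constant and outside short initial and final periods. Theorem~\ref{thm:speed} is the corresponding result on the speed of online detection, for oracle delays of at most $\sqrt n/\lceil\log n\rceil^{17}$ observations. Corollary~\ref{cor:rates} gives explicit rates without moment conditions and confirms the conjecture on the extreme value index.

We assume exogenous i.i.d.\ noise, equidistant observations, finitely many jumps, and a volatility with L\'evy's modulus of continuity between jumps. In these respects \citet{bhr} are more general, and in their model their test has a smaller logarithmic factor than ours. Our test searches an exponentially large set, and we have not optimized the exponent $30$. It settles what is statistically possible and is not meant for direct use on data.

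The closest results concern adaptive estimation of a location parameter. \citet{stone} attains the Fisher information bound for symmetric laws, and \citet{glpv} work with the Fisher information of a smoothed law. \citet{cv} attain the two-point testing rate, given by the Hellinger modulus, up to logarithms for mixtures of symmetric log-concave laws with a common center. See also \citet{wg}. \citet{cv} further show that this rate cannot be attained adaptively over all symmetric unimodal laws. For jumps of a semi-martingale we obtain the two-point rate without any shape constraint. This rate is in general not a function of the Hellinger modulus, see Proposition~\ref{prop:beats}. We therefore compare the test directly with the oracle and never compute the rate.

The proof has three parts.
\begin{enumerate}
\item If the oracle can see a jump, then a shift of at most that size is already faintly visible in a short window (Lemma~\ref{lem:local}). Part of the argument distributes a bounded amount of mutual information over many blocks, as in the pinning lemmas of \citet{montanari} and \citet{rt}.
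\item The power function of any test on such a window can be read off from the data, by thinning them and adding a Gaussian random walk. Comparing two thinning rates removes the unknown volatility. This borrows from the two-scales method of \citet{zma} and from the simulation--extrapolation method of \citet{cs}.
\item Price increments blur the noise at scale $n^{-1/2}$, so that at most $e^{\sqrt n}$ noise laws need to be distinguished. This uses moment matching as in \citet{gv}. Since the rate is never slower than $n^{-1/4}$, there are enough windows to learn a good test. A related effect, that unknown shifts do not hinder learning a template once the signal is logarithmically strong, was found by \citet{rbo}. The learned test is then used to follow the price. We accept a path if its residuals look homogeneous, in the spirit of \citet{dk}.
\end{enumerate}

Section~\ref{sec:theory} contains the model, the oracle benchmark, the methods and the main results. Section~\ref{sec:examples} gives explicit rates and two counterexamples. Section~\ref{sec:conclusion} concludes, and the proofs are collected in Section~\ref{sec:proofs}.

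\section{Theory}\label{sec:theory}
\subsection{Model with microstructure noise of arbitrary shape}
On a complete filtered probability space with an $(\mathcal F_t)$-Brownian motion $(W_t)$, the efficient log-price is an adapted process
\[
X_t=X^c_t+\sum_{l=1}^{\nu}\Delta_l\1\{\tau_l\le t\},\qquad X^c_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1].
\]
The number $\nu$ of jumps is finite and may be random, and $0<\tau_1<\dots<\tau_\nu<1$. The null hypothesis is $H_0:\nu=0$. To include local alternatives, the sizes $\Delta_l$ may depend on $n$, with $\sum_l|\Delta_l|=\mathcal O_\P(1)$. The process $X^c$ and the jump times do not depend on $n$. We observe \eqref{model} and write $X^n_j=X_{j/n}$, and likewise $W^n_j$ and $\sigma^n_j$.

\begin{assump}\label{as:noise}
The variables $(\epsilon_i)_{0\le i\le n}$ are i.i.d.\ and independent of $\mathcal F_1$. Their law $F=F_n$ is a probability measure on $\R$ that may depend on $n$.
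\end{assump}

\begin{assump}\label{as:price}
The drift is progressively measurable with bounded paths. The volatility is adapted and c\`adl\`ag. With a finite random variable $A$,
\[
|\sigma_t-\sigma_s|\le A\sqrt{(t-s)\log(e/(t-s))}
\]
holds for all $s<t$ such that $(s,t]$ contains no jump time $\tau_l$.
\end{assump}

By L\'evy's modulus of continuity, Assumption~\ref{as:price} covers every volatility that is a continuous It\^o semi-martingale with locally bounded coefficients. It also allows the volatility to jump together with the price. For the comparison with the oracle we use the tail condition
\begin{align}\tag{E}\label{E}
\sup_n\int e^{c|x|}\,F_n(dx)<\infty\quad\text{for some }c>0.
\end{align}

\subsection{The resolution of a noise law}
Let $S=(S_i)_{i\ge1}$ be a random walk with standard normal steps, independent of i.i.d.\ variables $\epsilon_i\sim F$. For real $N\ge3$, let $Q_u^m$ be the law of $(u+N^{-1/2}S_i+\epsilon_i)_{1\le i\le m}$. With the total variation distance $\|P-Q\|=\sup_B|P(B)-Q(B)|$, set
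\[
d_m(u)=\|Q^m_u-Q^m_0\|,\qquad d(u)=\sup_md_m(u).
\]
We define the \emph{resolution} of $F$ and the \emph{oracle delay} for a jump of size $u$ by
\begin{align*}
\rho_N(F)=\inf\{u>0:d(u)\ge1/\log N\},\qquad m_N(u,F)=\inf\{m:d_m(u)\ge1/\log N\}.
\end{align*}
They limit every procedure, even in the simplest parametric model.

\begin{prop}\label{prop:lower}
Let $X_t=\sigma W_t+\Delta\1\{\tau\le t\}$, where $\sigma>0$, $\tau$, $\Delta$ and $F$ are known. Put $N=n/\sigma^2$, and let $j/n<\tau\le(j+1)/n$. The power of a test of no jump against this alternative exceeds its size by at most $d(\Delta)$. If the test uses only $Y_0,\dots,Y_{j+m}$, the excess is at most $d_m(\Delta)$. In particular, the excess is below $1/\log N$ if $|\Delta|<\rho_N(F)$, respectively if $m<m_N(\Delta,F)$.
\end{prop}

\subsection{Statistical methods}\label{sec:methods}
All tuning parameters are functions of $n$ alone, and $n$ is assumed to be large. Put
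\begin{align}\label{tuning}
\begin{gathered}
\ell=\lceil\log n\rceil,\qquad N_n=n\ell^{-30},\qquad v=1/N_n,\qquad K=\ell^{14},\qquad \zeta=\ell^{-6},\\
\bar m=\lfloor\sqrt n\,\ell^{-17}\rfloor,\qquad b=\lfloor\sqrt n\,\ell^{-2}\rfloor,\qquad \cD=\{k/n:1\le k\le2\ell n\}.
\end{gathered}
\end{align}
Observations with index up to $2n/\ell^2$ are used for training. We look for jumps on $\cT=\{j\in\Z:n/\ell\le j\le n-b\}$.

\paragraph{Local profiles}
Let $m\le\bar m$, and let $\phi:\R^m\to[0,1]$ be a Borel function. For $w>0$ define
\[
\phi_w(z)=\E\big[\phi\big((z_i+\sqrt w\,S_i)_{i\le m}\big)\big],\qquad
\psi_\phi(y,w)=\E\big[\phi_w\big((y+\epsilon_i)_{i\le m}\big)\big].
\]
The function $\phi_w$ is known. The \emph{profile} $\psi_\phi(y)=\psi_\phi(y,v)=\int\phi\,dQ_y^m$, taken with $N=N_n$, is the power function of $\phi$ in the oracle's experiment. It depends on the unknown $F$. To the right $(+)$ and to the left $(-)$ of an index $j$, we average over $K$ interlaced subsamples:
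\[
A^\pm_{j,r}(u,w)=\frac1K\sum_{k=0}^{K-1}\phi_w\Big(\big(Y_{j\pm(k+irK)}-u\big)_{1\le i\le m}\Big),\qquad r=1,2.
\]
We will see that this is close to $\psi_\phi(X_j^n-u,w+r\vartheta)$, with the unknown $\vartheta=K(\sigma_j^n)^2/n$. Let $\hat\vartheta$ be the smallest minimizer on $[0,v/4]$ of the continuous function
\begin{align}\label{calib}
\theta\mapsto\sup\big\{|A^\pm_{j,1}(u,w+\theta)-A^\pm_{j,2}(u,w)|:\ |u|\le\ell^3,\ v/2\le w\le v\big\}.
\end{align}
The \emph{local profile}
\[
\hat\psi^\pm_{\phi,j}(u)=A^\pm_{j,1}(u,v-\hat\vartheta)
\]
estimates $\psi_\phi(X^n_j-u)$. It shows a fixed curve, displaced by the current efficient price.

\paragraph{Training}
Let $\cG$ be the set of laws with at most $\sqrt n/\ell^2$ atoms, located in $n^{-4}\Z\cap[-\ell^2,\ell^2]$, and with weights in $n^{-4}\Z$. For $G\in\cG$, let $q_G$ be the density of $Q_0^m$ for noise law $G$ and $N=N_n$. The dictionary $\Phi_m$ consists of the likelihood ratio tests and the counting tests
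\[
\1\big\{q_G(z_1-\delta,\dots,z_m-\delta)>q_G(z)\big\},\qquad \1\big\{\#\{i:z_i\in[0,\delta]\}\ge k\big\},
\]
with $G\in\cG$, $\delta\in\cD$ and $1\le k\le m$. Since $\log|\cG|=\mathcal O(\sqrt n/\ell)$, we have $|\Phi_m|\le e^{\sqrt n}$. For $m\le\bar m$ and $\delta\in\cD$, let $\hat\phi_{m,\delta}$ maximize over $\Phi_m$ the median of
\begin{align}\label{train}
\sup_{|u|\le2\ell}\big|\hat\psi^+_{\phi,j}(u-\delta)-\hat\psi^+_{\phi,j}(u)\big|,\qquad j=b,2b,\dots,\lfloor\sqrt n\rfloor b.
\end{align}
This is the function that reacts most strongly when we shift the data by $\delta$ ourselves. We keep all selected functions, $\hat\Phi=\{\hat\phi_{m,\delta}\}$, so that $|\hat\Phi|\le n^2$.

\paragraph{The global test}
For a candidate path $x=(x_j)_{j\in\cT}$ and an interval of integers $I\subseteq\cT$, let $\hat F^x_I$ be the empirical distribution function of the residuals $(Y_j-x_j)_{j\in I}$. Let $\cC_n$ be the set of all $x\in[-\ell,\ell]^\cT$ with
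\begin{align}
|x_j-x_{j'}|&\le\ell\sqrt{|j-j'|/n},\tag{C1}\label{C1}\\
\sup_y\big|\hat F^x_I(y)-\hat F^x_{I'}(y)\big|&\le2\sqrt{\ell/|I|}+2\sqrt{\ell/|I'|},\tag{C2}\label{C2}\\
\sup_{|u|\le\ell^2}\big|\hat\psi^\pm_{\phi,j}(x_j+u)-\hat\psi^\pm_{\phi,j'}(x_{j'}+u)\big|&\le2\zeta,\tag{C3}\label{C3}
\end{align}
for all $j,j'\in\cT$, all intervals $I,I'\subseteq\cT$, all $\phi\in\hat\Phi$ and all four choices of signs. The test rejects $H_0$ if $\cC_n$ is empty.

\paragraph{Online detection}
For $j,j+1\in\cT$ and $\phi=\hat\phi_{m,\delta}$, we raise an alarm at index $j+3Km$ if
\begin{align}\label{alarm}
\sup_{|u|\le\ell^2}\big|\hat\psi^+_{\phi,j+1}(u)-\hat\psi^-_{\phi,j}(u)\big|>3\zeta.
\end{align}
This uses only observations available at that index. Let $\hat T_n$ be the index of the first alarm, and $\hat T_n=\infty$ if there is none.

\subsection{Asymptotic results}
We say that the test \emph{detects jumps of size} $r_n$ if
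\[
\P\big(|\Delta_l|\ge r_n\text{ for some }l,\ \cC_n\neq\emptyset\big)\to0.
\]

\begin{theo}\label{thm:test}
Grant Assumptions~\ref{as:noise} and~\ref{as:price}.
\begin{enumerate}
\item[(i)] Under $H_0$, and for any noise laws $F_n$, $\P\big((X^n_j)_{j\in\cT}\in\cC_n\big)\to1$. Hence the size of the test tends to zero.
\item[(ii)] Under \eqref{E}, the test detects jumps of size $\rho_{N_n}(F_n)$.
\item[(iii)] Under $H_0$ and \eqref{E}, with probability tending to one, every $x\in\cC_n$ satisfies
\[
\max_{j,j'\in\cT}\big|(x_j-x_{j'})-(X^n_j-X^n_{j'})\big|\le\rho_{N_n}(F_n).
\]
\end{enumerate}
\end{theo}

The lower bound in Proposition~\ref{prop:lower} and the upper bound in (ii) are values of the same function, at $N=n/\sigma^2$ and at $N=n/\ell^{30}$. If $\rho_N(F)=N^{-\beta+o(1)}$, then $\beta$ is the optimal exponent whether or not $F$ is known. Part (ii) covers all larger jumps as well. This needs an argument, since $d$ need not be monotone. For noise on a lattice, a jump by half the mesh can be obvious, while a jump by the full mesh is locally almost invisible. Part (iii) concerns increments because a constant can be moved between the price and the noise.

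\begin{theo}\label{thm:speed}
Grant Assumptions~\ref{as:noise} and~\ref{as:price} and condition \eqref{E}. If $\nu\ge1$, define $j^*$ by $j^*/n<\tau_1\le(j^*+1)/n$, and put $m^*=m_{N_n}(\Delta_1,F_n)$. With probability tending to one, the following holds. If $\nu=0$, then $\hat T_n=\infty$. If $\nu\ge1$, then $\hat T_n>j^*$. If in addition $m^*\le\bar m$, then
\[
\hat T_n-j^*\le3\ell^{14}m^*.
\]
\end{theo}

For comparison, apply Proposition~\ref{prop:lower} to the event that a stopping rule has raised an alarm by index $j^*+m$. In the model of that proposition, a rule whose false alarm probability tends to zero needs at least $m_{n/\sigma^2}(\Delta,F_n)$ observations after the jump, with probability tending to one.

\section{Explicit rates and two counterexamples}\label{sec:examples}
\subsection{Edges and the extreme value index}
We say that $F$ has an \emph{edge of order} $\alpha\in[0,2)$ if, for some $x_0\in\R$ and finite $c_+>c_-\ge0$,
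\[
x^{-\alpha}F([x_0,x_0+x])\to c_+,\qquad x^{-\alpha}F([x_0-x,x_0))\to c_-,\qquad x\downarrow0,
\]
or if this holds for the law of $-\epsilon_0$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and define the Hellinger modulus $h_F(u)=\sup_{|s|\le|u|}H(F,F(\cdot-s))$.

\begin{cor}\label{cor:rates}
Grant Assumptions~\ref{as:noise} and~\ref{as:price} with a fixed law $F$. No tail condition is needed.
\begin{enumerate}
\item[(i)] The test detects jumps of size $\ell^2n^{-1/4}$.
\item[(ii)] If $F$ has an edge of order $\alpha$, the test detects jumps of size $C_FN_n^{-1/(2+\alpha)}$, for a constant $C_F$.
\item[(iii)] Let $h_F(u)^2=\mathcal O(|u|^\alpha)$ with $\alpha\in[0,2]$. In the model of Proposition~\ref{prop:lower} with $\Delta=o(n^{-1/(2+\alpha)})$, the power of any test exceeds its size by at most $o(1)$.
\end{enumerate}
\end{cor}

Table~\ref{tab} lists cases in which these bounds match up to logarithms. The required Hellinger bounds are classical, see \citet{ih}. Gamma noise with shape $\alpha$ has extreme value index $-1/\alpha$ at its minimum, so the second row confirms the conjecture of \citet{bhr}. The third row contains exponential and uniform noise. It also contains their mixtures with Gaussian or Cauchy noise. The rate $n^{-1/3}$ thus survives when a fixed fraction of the quotes falls on the wrong side of the efficient price. On the other hand, the boundary alone does not determine the rate. Exponential noise with an additional interior atom satisfies the LOMN condition and belongs to the first row.

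\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
noise law & optimal rate, up to logarithms\\
\midrule
any law with an atom & $n^{-1/2}$\\
Gamma law with shape $\alpha\in(0,2)$ & $n^{-1/(2+\alpha)}$\\
density of bounded variation with a jump & $n^{-1/3}$\\
finite Fisher information for location & $n^{-1/4}$\\
\bottomrule
\end{tabular}
\caption{Rates attained by the single test of Section~\ref{sec:methods}.}\label{tab}
\end{table}

\subsection{The Hellinger modulus does not determine the rate}
Each rate in Table~\ref{tab} solves $nu^2h_F(u)^2\asymp1$. Without shape constraints, this equation gives only a lower bound. Nor is it enough to look at the noise after smoothing it at the scale of the jump.

\begin{prop}\label{prop:beats}
Put $\kappa=N^{-1/16}$ and $\omega=N^{3/8}$. For large $N$, let $F^{\xi}$ have a density proportional to
\[
e^{-x^2/2}\big(1+\kappa\cos(\xi x)+\kappa\cos((\xi+\omega)x)\big).
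\]
For both $\xi=\sqrt N$ and $\xi=N$, we have $h_{F^\xi}(u)\asymp\kappa+u$ on $N^{-1/2}\le u\le1$, and $F^\xi*\cN(0,N^{-3/4})$ is within $Ce^{-cN^{1/4}}$ of a normal law in total variation. Yet
\[
\rho_N\big(F^{\sqrt N}\big)\le\pi N^{-3/8},\qquad \rho_N\big(F^{N}\big)\ge cN^{-1/4}/\log N.
\]
Here $c,C>0$ are absolute constants.
\end{prop}

For $\xi=\sqrt N$, pairs of consecutive observations reveal the beat frequency $\omega$, and the beat locates the price. With $N=N_n$ these laws satisfy \eqref{E}, so the test achieves this gain without being told about it.

\subsection{A tail condition is needed}
Condition \eqref{E} cannot be replaced by tightness.

\begin{prop}\label{prop:tails}
Let $X_t=W_t+\Delta\1\{t\ge1/2\}$, and let $\Delta_n=o(n^{-1/4})$. For every sequence of tests there is a tight sequence $(F_n)$ with $\rho_{N_n}(F_n)\le6N_n^{-1/2}$ for large $n$, under which the power against $\Delta=\Delta_n$ exceeds the size by at most $o(1)$.
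\end{prop}

\section{Conclusion}\label{sec:conclusion}
For light-tailed i.i.d.\ noise and under Assumption~\ref{as:price}, knowing the noise law is worth at most a logarithmic factor in the sample size for jump detection. Up to such factors, the advantages of the LOMN-model in rate and, for short delays, in speed are available without assuming that model. So are the advantages of any other feature that the noise may have.

We do not know whether Theorem~\ref{thm:test} holds for a test that runs in polynomial time, nor what the smallest possible logarithmic factor is. Rough volatility and serially dependent noise are not covered. It also remains open whether a single estimator of integrated volatility is near-optimal for all light-tailed noise laws.

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always large enough. We write $v=1/N$. In Sections~\ref{sec:dict}--\ref{sec:main}, $N=N_n$.

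For $x\in\R^m$ put $|x|_D^2=\sum_{i=1}^m(x_i-x_{i-1})^2$, with $x_0=0$. By passing to increments, we see that the laws of $x+\sqrt w\,S$ and $x'+\sqrt{w'}\,S$ on $\R^m$ have total variation distance at most
\begin{align}\label{lip}
\frac{|x-x'|_D}{\sqrt w}+\frac{m|w-w'|}{w\wedge w'}.
\end{align}
The same bound holds for $|\phi_w(x)-\phi_{w'}(x')|$. In particular, $\psi_\phi$, $d_m$ and $d$ are Lipschitz continuous with constant $v^{-1/2}$. By translation, $\|Q_u^m-Q_{u'}^m\|=d_m(u-u')$, so $d_m$ and $d$ are even and subadditive. Also, $d_m$ increases with $m$.

Since $|x|_D\le2|x|_2$, the covariance matrix of $(S_1,\dots,S_m)$ dominates one quarter of the identity. Hence
\begin{align}\label{split}
\sqrt v\,S\overset{d}{=}S'+\tfrac12\sqrt v\,\Xi,
\end{align}
with a Gaussian vector $S'$ and an independent standard normal vector $\Xi$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The law of $(Y_0,\dots,Y_j,X^n_j)$ is the same under both hypotheses. The vector $(Y_{j+i}-X_j^n)_{1\le i\le m}$ is independent of it and has law $Q_0^m$ or $Q^m_\Delta$.
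\end{proof}

\begin{lem}\label{lem:hell}
With $\tilde F=F*\cN(0,v/4)$,
\[
d(u)\le2\big(Nu^2h_{\tilde F}(u)^2\big)^{1/4}\le2\big(Nu^2h_F(u)^2\big)^{1/4}.
\]
\end{lem}
\begin{proof}
Let $u\ne0$ and $h=h_{\tilde F}(u)$. Split the constant shift $u$ into the ramp $u\min(i/j,1)$ and a remainder, which vanishes for $i\ge j$. By \eqref{lip}, adding the ramp changes the law by at most $|u|/\sqrt{jv}$. Conditionally on $S'$ in \eqref{split}, the coordinates are independent shifts of $\tilde F$. Adding the remainder therefore changes the law by at most $\sqrt{j-1}\,h$. Take $j=\lceil|u|/(\sqrt v\,h)\rceil$. Finally, convolution does not increase the Hellinger distance.
\end{proof}

\subsection{The key lemma: information on jumps is local}
\begin{lem}\label{lem:local}
There are absolute constants $c,C$ such that the following holds for every law $F$ and every $v>0$. Let $M=2^L$ with an integer $L\ge0$, let $k\ge1$ be an integer, and let $0<\gamma\le c(L+1)^{-3}$. If $d_{kM}(u)\le\gamma$ for all $|u|\le\sqrt{Mv}$, then
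\[
\sup_{|u|\le\sqrt{Mv}}d(u)\le C\big((L+1)\eta+\sqrt\eta\big),\qquad\text{where }\ \eta=3\gamma+\sqrt{\frac{\log(kM+1)}{k}}.
\]
\end{lem}
\begin{proof}
By rescaling, assume $v=1$. Put $Z_i=S_i+\epsilon_i$ and $Z_{a:a'}=(Z_i)_{a<i\le a'}$. Subadditivity gives
\begin{align}\label{lin}
d_m(u)\le\gamma\big(1+|u|/\sqrt M\big),\qquad u\in\R,\ m\le kM.
\end{align}
A shift of the first step shifts the whole walk. So, with $\lambda_u(s)=e^{us-u^2/2}$,
\begin{align}\label{cm}
2d_m(u)=\E\big|\E[\lambda_u(S_1)\mid Z_{0:m}]-1\big|.
\end{align}
Below, $j$ ranges over $1,2,4,\dots,M$.

\emph{Step 1: the data do not determine the increments of the walk.} We show that
\begin{align}\label{rj}
r_j:=j^{-1/2}\big\|\E[S_j\mid Z_{0:j}]\big\|_2\le1/2.
\end{align}
We use the interpolation inequality $\|\cdot\|_2\le\|\cdot\|_1^{2/5}\|\cdot\|_6^{3/5}$. For $0<u\le1$ we have $\|\lambda_u(S_1)-1-uS_1\|_2\le u^2$. Hence \eqref{cm} yields $u\|\E[S_1\mid Z_1]\|_1\le2\gamma+u^2$. Taking $u=\sqrt\gamma$ and interpolating gives $r_1\le C\gamma^{1/5}$.

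For $2j\le M$ set
\[
U=\E[S_j\mid Z_{0:j}],\qquad U'=\E[S_j\mid Z_{0:2j}],\qquad V=\E[S_{2j}-S_j\mid Z_{0:2j}].
\]
Then $\E[UV]=\E[U(S_{2j}-S_j)]=0$. Conditioning additionally on $S_j$ and restarting the walk at time $j$ shows $\|V\|_2\le r_j\sqrt j$. Thus $\|U+V\|_2\le r_j\sqrt{2j}$.

Given $(S_j,Z_{0:j})$, the block $Z_{j:2j}$ has law $Q^j_{S_j}$. By a conditional maximal coupling there is $\tilde Z\sim Q_0^j$, independent of $(S_j,Z_{0:j})$, with
\[
\P(\tilde Z\ne Z_{j:2j})=\E[d_j(S_j)]\le2\gamma,
\]
where we used \eqref{lin}. Write the sign of $U'-U$ as $g(Z_{0:j},Z_{j:2j})$. Since $\E[(S_j-U)g(Z_{0:j},\tilde Z)]=0$, H\"older's inequality gives
\[
\|U'-U\|_1=\E\big[(S_j-U)\big(g(Z_{0:j},Z_{j:2j})-g(Z_{0:j},\tilde Z)\big)\big]\le C\sqrt j\,\gamma^{5/6}.
\]
By interpolation, $\|U'-U\|_2\le C\sqrt j\,\gamma^{1/3}$. As $r_{2j}\sqrt{2j}=\|U'+V\|_2$, we obtain $r_{2j}\le r_j+C\gamma^{1/3}$. So $r_j\le C\gamma^{1/5}+CL\gamma^{1/3}$, which proves \eqref{rj} if $c$ is small.

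\emph{Step 2: later data hardly change the posterior.} Fix $j$. For $a\ge j$, let $\pi_a$ be the conditional law of $S_j$ given $Z_{0:a}$, and put $\beta_a=\E\|\pi_a-\pi_j\|$. By convexity, $\beta_a$ is non-decreasing in $a$. Let $S_j^*$ be a conditionally independent copy of $S_j$ given $Z_{0:j}$, and put $D_j=S_j-S_j^*$.

The number $\beta_a$ is the total variation distance between the law of $(Z_{0:j},S_j,Z_{j:a})$ and the law that makes $S_j$ and $Z_{j:a}$ conditionally independent given $Z_{0:j}$. Conditioning in the other order, we get
\[
\beta_a=\E\Big\|Q^{a-j}_{S_j}-\int Q_s^{a-j}\,\pi_j(ds)\Big\|.
\]
With $d_0=0$, convexity and the triangle inequality give
\begin{align}\label{sandwich}
\beta_a\le\E[d_{a-j}(D_j)]\le2\beta_a.
\end{align}
Since $\E|D_j|\le2\sqrt j$, \eqref{lin} shows that $\beta_a\le3\gamma$ for $a\le kj$.

To go beyond $kj$, fix $q\ge1$. Put $\cH_i=\sigma(S_a,Z_a:1\le a\le ij)$ and $Z^+=Z_{kj:kj+q}$, and write $\mathrm I$ for mutual information. The chain rule, and data processing along the Markov chain $\cH_k\to S_{kj}\to S_{kj+1}\to Z^+$, give
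\begin{align*}
\sum_{i=1}^k\mathrm I(\cH_i;Z^+\mid Z_{0:kj},\cH_{i-1})&=\mathrm I(\cH_k;Z^+\mid Z_{0:kj})\le \mathrm I(\cH_k;Z^+)\\
&\le \mathrm I(S_{kj};S_{kj+1})=\tfrac12\log(kj+1).
\end{align*}
So one summand, say the $i$th, is at most $\log(kj+1)/(2k)$. Restart the walk at time $(i-1)j$, by subtracting $S_{(i-1)j}$ from all later variables. With $p=(k-i+1)j\in[j,kj]$ we get
\[
\mathrm I(S_j;Z_{p:p+q}\mid Z_{0:p})\le\frac{\log(kj+1)}{2k}.
\]
The inequalities of Pinsker and Jensen bound $\E\|\pi_{p+q}-\pi_p\|$ by the square root of the right-hand side. Hence $\beta_{p+q}\le\eta$. As $q$ is arbitrary, \eqref{sandwich} and monotone convergence yield
\begin{align}\label{step2}
\sup_{a\ge j}\beta_a\le\eta,\qquad \E[d(D_j)]\le2\eta.
\end{align}

\emph{Step 3: invisible shifts exist on every scale.} By \eqref{rj}, $\E[D_j^2]=2j(1-r_j^2)\ge3j/2$. Also $\E[D_j^4]\le48j^2$. The Paley--Zygmund inequality gives $\P(D_j^2\ge j)\ge1/192$, and Markov's inequality gives $\P(|D_j|>12\sqrt j)\le1/432$. The difference exceeds $1/400$. By \eqref{step2}, there is a number
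\[
u_j\in[\sqrt j,12\sqrt j]\quad\text{with}\quad d(u_j)\le800\eta.
\]
For $|u|\le1$ we use \eqref{cm}, the Cauchy--Schwarz inequality and \eqref{step2} with $j=1$. For every $a$,
\[
2d_a(u)\le2d_1(u)+\E\int\lambda_u\,d|\pi_a-\pi_1|\le2\gamma+\big(2\E[\lambda_u(S_1)^2]\big)^{1/2}(2\eta)^{1/2}\le C\sqrt\eta.
\]
Now let $0\le u\le\sqrt M$. For $j=M,M/2,\dots,1$ in turn, subtract from $u$ as many copies of $u_j$ as possible. At most $17$ copies of each $u_j$ are used, and the final remainder is below $12$. Subadditivity of $d$ completes the proof.
\end{proof}

\subsection{The dictionary}\label{sec:dict}
Define the contrast of $\phi$ at distance $\delta$ by
\[
\Gamma_R(\phi,\delta)=\sup_{|y|\le R}|\psi_\phi(y+\delta)-\psi_\phi(y)|.
\]

\begin{lem}\label{lem:dict}
Under \eqref{E}, for all $m\le\bar m$ and $\delta\in\cD$ there is $\phi\in\Phi_m$ with $\Gamma_\ell(\phi,\delta)\ge d_m(\delta)-4/n$.
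\end{lem}
\begin{proof}
Put $s=\sqrt v/2$. We construct $G\in\cG$ with
\begin{align}\label{FG}
\|F*\cN(0,s^2)-G*\cN(0,s^2)\|\le3n^{-2}.
\end{align}
By \eqref{E}, $F$ has mass at most $n^{-2}$ outside $[-\ell^2,\ell^2]$. Move this mass to zero. Partition $[-\ell^2,\ell^2]$ into at most $2\ell^2/s+1$ intervals of length at most $s$. On each interval, Carath\'eodory's theorem provides a measure with at most $\ell+1$ atoms that has the same moments of order $0,\dots,\ell$. The total number of atoms is $\mathcal O(\sqrt n\,\ell^{-12})$.

The standard normal density $\varphi$ satisfies $\varphi(x-y)=\varphi(x)\sum_ky^k\mathrm{He}_k(x)/k!$, where the Hermite polynomials obey $\int|\mathrm{He}_k|\varphi\le\sqrt{k!}$. Apply this on each interval, around its midpoint and in units of $s$. After convolution with $\cN(0,s^2)$, the replacement changes the law by at most $\sum_{k>\ell}(k!)^{-1/2}\le n^{-2}$. Rounding the locations and weights costs $\mathcal O(n^{-3})$. This proves \eqref{FG}.

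By \eqref{split}, replacing $F$ with $G$ changes each $Q_u^m$ by at most $3mn^{-2}\le1/n$. The likelihood ratio test for $(G,\delta)$ attains the distance between $Q_\delta^m$ and $Q_0^m$ under $G$. Under $F$ it therefore satisfies $\psi_\phi(\delta)-\psi_\phi(0)\ge d_m(\delta)-4/n$.
\end{proof}

\subsection{Uniformly consistent estimation of the profiles}
Let $\Omega_n$ be the event on which the following holds.
\begin{enumerate}
\item[(a)] $\sup_t|X_t|\le\ell$ and $\sup_t\sigma_t^2\le\ell$. The points $0,\tau_1,\dots,\tau_\nu,1$ are more than $3/\ell$ apart.
\item[(b)] For all grid points $s<t$, the increments of $X^c$ and $W$ over $(s,t]$ are at most $\ell\sqrt{t-s}$ in absolute value. So is the increment of $\sigma$, if $(s,t]$ contains no jump time.
\item[(c)] $|X^n_{i+1}-X^n_i-\sigma_i^n(W^n_{i+1}-W^n_i)|\le\ell^2/n$ whenever $(i/n,(i+1)/n]$ contains no jump time.
\end{enumerate}
Then $\P(\Omega_n)\to1$. Indeed, with probability tending to one, $A^2$, $\sup_t\sigma_t^2$ and $\sup_t|a_t|$ are at most $\sqrt\ell$. On this event, (b) and (c) follow from Assumption~\ref{as:price}, a union bound, and the inequality $\P(|U_1|\ge x,\langle U\rangle_1\le y)\le2e^{-x^2/(2y)}$ for continuous local martingales $U$ started at zero.

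We call the window of $\hat\psi^\pm_{\phi,j}$ \emph{clean} if $(j'/n,j''/n]$ contains no jump time, where $j'$ and $j''$ are the smallest and the largest among $j$ and the indices of the observations used. All these indices lie within $3K\bar m<b/2$ of $j$. On $\Omega_n$, every $j$ has a clean window on at least one side, and all training windows are clean.

\begin{lem}\label{lem:profile}
For every $m\le\bar m$, every Borel function $\phi:\R^m\to[0,1]$ and every $b\le j\le n-b$, there is an event $E_j(\phi)$ with the following properties. It depends only on the noise and the increments of $W$ at indices less than $b/2$ away from $j$. It satisfies $\P(E_j(\phi)^c)\le e^{-c\ell^2}$, uniformly in $\phi$, $j$ and $F$. On $\Omega_n\cap E_j(\phi)$, for each clean window,
\begin{align}\label{profile}
\sup_{|u|\le\ell^3}\big|\hat\psi^\pm_{\phi,j}(u)-\psi_\phi(X_j^n-u)\big|\le\zeta.
\end{align}
\end{lem}
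\begin{proof}
\emph{Constant volatility.} Define
\[
B^\pm_r(y,\varsigma,w)=\frac1K\sum_{k=0}^{K-1}\phi_w\Big(\big(y+\varsigma(W^n_{j\pm(k+irK)}-W^n_{j\pm k})+\epsilon_{j\pm(k+irK)}\big)_{1\le i\le m}\Big).
\]
Let $E_j(\phi)$ be the event that
\begin{align}\label{frozen}
\big|B^\pm_r(y,\varsigma,w)-\psi_\phi(y,w+rK\varsigma^2/n)\big|\le\zeta/10
\end{align}
for both signs, $r=1,2$, and all $|y|\le2\ell^3$, $\varsigma^2\le\ell$ and $v/2\le w\le2v$.

First fix these parameters. Given $W$, the $K$ summands are independent, because they involve disjoint sets of noise variables. By Hoeffding's inequality, $B_r^\pm$ is within $\zeta/40$ of its conditional mean, except with probability $2\exp(-K\zeta^2/800)=2\exp(-\ell^2/800)$.

The conditional mean of each summand is a function of $m$ independent standardized increments of $W$, and its expectation is $\psi_\phi(y,w+rK\varsigma^2/n)$. By \eqref{lip}, its Euclidean Lipschitz constant is at most
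\[
\big(rK\varsigma^2/(nw)\big)^{1/2}\le2\ell^{-15/2},
\]
whatever the value of $m$. A $\Lambda$-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\Lambda^2)}$, see \citet[Theorem~5.6]{blm}. So all $K$ conditional means are within $\zeta/40$ of their expectation, except with probability $2Ke^{-c\ell^3}$.

Outside an event of probability at most $2ne^{-n/2}$, all one-step increments of $W^n$ in the window are at most one in absolute value. Then, by \eqref{lip}, both terms in \eqref{frozen} are $n^2$-Lipschitz in each of $y$, $\varsigma$ and $w$. A union bound over a grid of mesh $n^{-4}$ gives $\P(E_j(\phi)^c)\le e^{-c\ell^2}$.

\emph{Stochastic volatility.} On $\Omega_n$, every step in a clean window satisfies
\[
|X^n_{i+1}-X^n_i-\sigma^n_j(W^n_{i+1}-W^n_i)|\le\frac{\ell^2}n+\ell\sqrt{\frac bn}\,\frac{\ell}{\sqrt n}\le2\ell n^{-3/4}.
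\]
Hence the arguments of $\phi_w$ in $A^\pm_{j,r}(u,w)$ and in $B_r^\pm(X_j^n-u,\sigma_j^n,w)$ differ in the norm $|\cdot|_D$ by at most
\[
|X^n_{j\pm k}-X_j^n|+4\sqrt m\,K\ell n^{-3/4}\le2\ell^8n^{-1/2}.
\]
By \eqref{lip}, the two statistics differ by at most $3\ell^{-7}\le\zeta/10$. With $\vartheta=K(\sigma^n_j)^2/n\le v/4$, we conclude that on $\Omega_n\cap E_j(\phi)$
\begin{align}\label{Aapprox}
\big|A^\pm_{j,r}(u,w)-\psi_\phi(X_j^n-u,w+r\vartheta)\big|\le\zeta/5,\qquad |u|\le\ell^3,\ v/2\le w\le2v.
\end{align}

\emph{Calibration.} By \eqref{Aapprox}, the criterion \eqref{calib} is at most $2\zeta/5$ at $\theta=\vartheta$, and hence also at $\theta=\hat\vartheta$. Insert $w=v-\vartheta-\hat\vartheta\in[v/2,v]$ and apply \eqref{Aapprox} twice more. This gives
\[
\big|\psi_\phi(X_j^n-u,v)-\psi_\phi(X_j^n-u,v+\vartheta-\hat\vartheta)\big|\le4\zeta/5.
\]
By \eqref{Aapprox}, the second term is within $\zeta/5$ of $A^\pm_{j,1}(u,v-\hat\vartheta)$. This proves \eqref{profile}.
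\end{proof}

The last step does not show that $\hat\vartheta$ is close to $\vartheta$. It shows that their difference has no visible effect on the profile, however sensitive $\phi$ is to the volatility.

\begin{lem}\label{lem:train}
There are events $\Omega_n'\subseteq\Omega_n$ with $\P(\Omega'_n)\to1$ on which the following holds.
\begin{enumerate}
\item[(i)] $\Gamma_{3\ell}(\hat\phi_{m,\delta},\delta)\ge\max_{\phi\in\Phi_m}\Gamma_\ell(\phi,\delta)-4\zeta$ for all $m\le\bar m$ and $\delta\in\cD$.
\item[(ii)] The bound \eqref{profile} holds for all $\phi\in\hat\Phi$, all $j\in\cT$ and all clean windows.
\item[(iii)] For every interval $I\subseteq\cT$, the empirical distribution function of $(\epsilon_j)_{j\in I}$ is uniformly within $2\sqrt{\ell/|I|}$ of the distribution function of $F$.
\end{enumerate}
\end{lem}
\begin{proof}
For fixed $\phi$, the events $E_j(\phi)$ at the $\lfloor\sqrt n\rfloor$ training indices are independent. At least half of them fail with probability at most $2^{\sqrt n}e^{-c\ell^2\sqrt n}$. The dictionaries contain at most $ne^{\sqrt n}$ functions in total. So, with probability tending to one, \eqref{profile} holds for every one of these functions at a strict majority of the training indices. At such an index, the statistic \eqref{train} lies between $\Gamma_\ell(\phi,\delta)-2\zeta$ and $\Gamma_{3\ell}(\phi,\delta)+2\zeta$, since $|X_j^n|\le\ell$. The median obeys the same bounds, and (i) follows.

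The set $\hat\Phi$ is determined by the observations with index up to $2n/\ell^2$. These are independent of the noise and the Brownian increments that enter the events $E_j(\cdot)$, $j\in\cT$. Conditionally on $\hat\Phi$, a union bound shows that $E_j(\phi)$ holds for all $\phi\in\hat\Phi$ and $j\in\cT$, except with probability $n^3e^{-c\ell^2}$. This gives (ii).

By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, which is valid for every $F$, the bound in (iii) fails for a given $I$ with probability at most $2e^{-8\ell}$. There are at most $n^2$ intervals.
\end{proof}

\subsection{Proofs of the main results}\label{sec:main}
The next lemma turns a faint local contrast into control of the whole path.

\begin{lem}\label{lem:track}
Let $(F_n)$ be tight, and let $\delta=\delta_n>0$. Suppose that for each large $n$ one of the following conditions holds:
\begin{enumerate}
\item[(A)] $\delta\in\cD$, and $\Gamma_\ell(\phi,\delta)\ge10\zeta$ for some $m\le\bar m$ and $\phi\in\Phi_m$;
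\item[(B)] $\delta\ge\ell^2n^{-1/4}/3$.
\end{enumerate}
Then, on $\Omega'_n$ and for large $n$, the existence of $x\in\cC_n$ implies $|\Delta_l|<3\delta$ for all $l$. If $\nu=0$, the errors $e_j=X^n_j-x_j$ of any $x\in\cC_n$ satisfy $\max_{j,j'\in\cT}|e_j-e_{j'}|\le\delta$.
\end{lem}
\begin{proof}
Let $x\in\cC_n$. The residuals are $\epsilon_j+e_j$, and $|e_j|\le2\ell$. By \eqref{C1} and (b), $|e_j-e_{j'}|\le2\ell\sqrt{|j-j'|/n}$ on every stretch of indices without a jump. Across the step that contains $\tau_l$, the increment of $e$ is within $2\ell/\sqrt n$ of $\Delta_l$.

We first note a consequence of \eqref{C2}. Let $I,I'\subseteq\cT$ be intervals with $p\ge\lfloor\sqrt n\rfloor$ points each, and suppose that $g=\min_Ie-\max_{I'}e>0$. Evaluate \eqref{C2} at $y+\max_{I'}e$ and use Lemma~\ref{lem:train}(iii). This gives $F((y-g,y])\le8\sqrt{\ell/p}$ for all $y$. By tightness, $F([-R,R])\ge1/2$ for a fixed $R$, so $F((y-g,y])\ge g/(4(R+g))$ for some $y$. Therefore
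\begin{align}\label{gap}
\min_Ie-\max_{I'}e\le C\sqrt{\ell/p}.
\end{align}

Assume (B). Every $j\in\cT$ lies in a jump-free interval of $\lfloor\sqrt n\rfloor$ points of $\cT$, on which $e$ varies by at most $2\ell n^{-1/4}$. By \eqref{gap}, $e$ varies by at most $5\ell n^{-1/4}$ on all of $\cT$. Both claims follow.

Assume (A). The Lipschitz property of $\psi_\phi$ gives $\delta\ge10\zeta\sqrt v=10\ell^9/\sqrt n$. Let $\psi$ be the profile of $\hat\phi_{m,\delta}$. By Lemma~\ref{lem:train}(i), there is $|y|\le3\ell$ with
\begin{align}\label{contrast}
|\psi(y+\delta)-\psi(y)|\ge6\zeta.
\end{align}
For $j,j'\in\cT$, choose clean windows in \eqref{C3} and take $u=e_{j'}-y$. By Lemma~\ref{lem:train}(ii),
\[
|\psi(y+e_j-e_{j'})-\psi(y)|\le4\zeta.
\]
With \eqref{contrast} and the Lipschitz property, this shows that no difference $e_j-e_{j'}$ lies within $\zeta\sqrt v$ of $\delta$. On a stretch without jumps, $e$ moves in steps of at most $2\ell/\sqrt n\le\zeta\sqrt v$. As $j$ moves away from $j'$, the difference $e_j-e_{j'}$ starts at zero and cannot cross the forbidden interval. Hence $e$ varies by less than $\delta$ on each such stretch. This proves the claim for $\nu=0$.

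Suppose now that $|\Delta_l|\ge3\delta$. Take the two intervals of $\lfloor n/\ell\rfloor$ indices immediately before and after this jump. By (a), they lie in $\cT$ and contain no other jump. The values of $e$ on them are separated by at least
\[
3\delta-2\delta-2\ell/\sqrt n\ge5\ell^9/\sqrt n,
\]
whereas \eqref{gap} allows at most $C\ell/\sqrt n$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Under $H_0$ all windows are clean. On $\Omega'_n$ the true path lies in $[-\ell,\ell]^\cT$ by (a). It satisfies \eqref{C1} by (b), and it satisfies \eqref{C2} and \eqref{C3} by Lemma~\ref{lem:train}(iii) and (ii). This proves (i).

Put $\rho=\rho_{N_n}(F_n)$. For (ii) and (iii) it suffices to find $\delta\le\rho/3$ that satisfies (A) or (B). If $\rho\ge\ell^2n^{-1/4}$, take $\delta=\rho/3$.

Let $\rho<\ell^2n^{-1/4}$. As $d$ is Lipschitz continuous, $d(\rho)\ge1/\log N_n\ge1/\ell$, and hence $\rho\ge\sqrt v/\ell$. Let $M=2^L\ge1$ be the smallest power of two with $Mv\ge\rho^2$, and put $k=\ell^6$. Then
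\[
\sqrt{Mv}\le\ell\rho,\qquad m:=kM\le2\sqrt n\,\ell^{-20}\le\bar m,\qquad L+1\le\ell.
\]
Suppose that $d_m(u)\le\ell^{-4}$ for all $|u|\le\sqrt{Mv}$. Then Lemma~\ref{lem:local} applies with $\gamma=\ell^{-4}$ and $\eta\le2\ell^{-5/2}$. It gives $d(\rho)\le C\ell^{-5/4}$, which contradicts $d(\rho)\ge1/\ell$.

So $d_m(u)>\ell^{-4}$ for some $0<u\le\ell\rho$. By subadditivity, $d_m(u/(3\ell))>\ell^{-5}/3$. Round $u/(3\ell)$ down to a multiple $\delta$ of $1/n$. This changes $d_m$ by at most $n^{-1/2}$, so $\delta>0$. Hence $\delta\in\cD$ and $\delta\le\rho/3$. Lemma~\ref{lem:dict} provides $\phi\in\Phi_m$ with $\Gamma_\ell(\phi,\delta)\ge\ell^{-5}/4\ge10\zeta$, which is (A).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
We work on $\Omega'_n$. If $\nu=0$, or if $j+3Km\le j^*$, then both windows in \eqref{alarm} are clean and no jump lies between them. By Lemma~\ref{lem:train}(ii), the statistic is at most $2\zeta+\ell/\sqrt{nv}\le3\zeta$, and no alarm is raised.

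Let $\nu\ge1$ and $m^*\le\bar m$. Then $d_{m^*}(\Delta_1)\ge1/\ell$, and $|\Delta_1|\le2\ell$ by (a). Choose $\delta\in\cD$ within $1/n$ of $|\Delta_1|$. By Lemmas~\ref{lem:dict} and~\ref{lem:train}(i), the profile $\psi$ of $\hat\phi_{m^*,\delta}$ satisfies $|\psi(y+\delta)-\psi(y)|\ge1/(2\ell)$ for some $|y|\le3\ell$. At $j=j^*$ both windows are clean, and $|X^n_{j+1}-X_j^n|$ is within $2\ell/\sqrt n$ of $\delta$. Taking $u=\min(X^n_j,X^n_{j+1})-y$ shows that the statistic in \eqref{alarm} is at least $1/(2\ell)-3\zeta>3\zeta$. Thus an alarm is raised by index $j^*+3Km^*$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}
\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Part (i) is case (B) of Lemma~\ref{lem:track}. Part (iii) follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:hell}.

For (ii) we verify (A) with a counting test. The mirrored case follows by the reflection $z\mapsto\delta-z$. Choose $\kappa\in(0,1/4)$ and $p_\pm$ with
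\[
c_-(1+2\kappa)^\alpha<p_-<p_+<c_+(1-2\kappa)^\alpha.
\]
Let $\delta$ be $\lambda v^{1/(2+\alpha)}$ rounded up to $\cD$, and let $m=\lceil\mu\delta^{-\alpha}\rceil$, with constants $\lambda,\mu\ge1$. Since $\alpha<2$, we have $m\le\bar m$.

Put $y=\kappa\delta-x_0$ and $z_i=y+\sqrt v\,S_i+\epsilon_i$. Condition on a walk with $\max_{i\le m}\sqrt v\,|S_i|<\kappa\delta$. Then the $z_i$ are independent, and
\begin{align*}
\P(z_i\in[0,\delta]\mid S)&\ge F([x_0,x_0+(1-2\kappa)\delta])\ge p_+\delta^\alpha,\\
\P(z_i+\delta\in[0,\delta]\mid S)&\le F([x_0-(1+2\kappa)\delta,x_0))\le p_-\delta^\alpha.
\end{align*}
Let $\phi$ be the counting test with threshold $\lceil m\delta^\alpha(p_++p_-)/2\rceil$. For large $\mu$, comparison with binomial laws and Chebyshev's inequality bound both of its conditional error probabilities by $1/8$. By Kolmogorov's inequality, the condition on the walk fails with probability at most $mv/(\kappa\delta)^2\le2\mu\kappa^{-2}\lambda^{-2-\alpha}$. This is at most $1/8$ for large $\lambda$. Hence $\psi_\phi(y)-\psi_\phi(y+\delta)\ge1/2$, and (A) holds.
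\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beats}]
The characteristic function $\hat f$ of $F^\xi$ is real. It equals $(1+o(1))\kappa/2$ at $\xi$ and at $\xi+\omega$, and $\hat f(1)\to e^{-1/2}$. Since $H(F^\xi,\cN(0,1))\le C\kappa$, we have $h_{F^\xi}(u)\le C(\kappa+u)$. For the reverse inequality, use $H(F^\xi,F^\xi(\cdot-s))\ge|\hat f(t)|\,|1-e^{\mathrm its}|/2$ with $(t,s)=(\xi,1/\xi)$ and $(t,s)=(1,u)$.

The convolution of $\varphi(x)e^{\mathrm itx}$ with $\cN(0,s^2)$ has $L^1$-norm $\exp(-t^2s^2/(2+2s^2))$. With $s^2=N^{-3/4}$, this gives the claim on the smoothed laws. With $\xi=N$ and $s^2=1/(4N)$, it gives $h_{\tilde F}(u)\le|u|+Ce^{-cN}$. Lemma~\ref{lem:hell} then yields the lower bound on $\rho_N(F^N)$.

Let $\xi=\sqrt N$ and $m=\lfloor N^{1/4}\rfloor$. Under $Q_u^{2m}$ consider
\[
T=\sum_{i=1}^m\cos\big((\xi+\omega)z_{2i}-\xi z_{2i-1}\big).
\]
The $i$th summand has expectation
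\[
\hat f(\xi)\hat f(\xi+\omega)\cos(\omega u)\exp\Big(-\frac{(\xi+\omega)^2+(2i-1)\omega^2}{2N}\Big),
\]
and the exponential factor is at least $e^{-2}$. So $\E_0T=-\E_{\pi/\omega}T\ge cm\kappa^2\ge c\sqrt m$. Given the walk, the summands are independent, with means at most $\kappa^2$ in absolute value. Hence $\E_uT^2\le m+m^2\kappa^4\le2m$. By the Cauchy--Schwarz inequality,
\[
(\E_0T-\E_uT)^2\le2d_{2m}(u)\,(\E_0T^2+\E_uT^2).
\]
Thus $d(\pi/\omega)\ge c$, and $\rho_N(F^{\sqrt N})\le\pi/\omega$ for large $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Put $v=1/N_n$ and $p=2/\log N_n$. Draw $n^3$ points independently from $\cN(0,n^{20})$. Let $U_n$ be the uniform law on these points, and put $F_n=(1-p)\cN(0,1)+pU_n$. Every sequence of realizations is tight, because $p\to0$. Let $B_n$ be the event that the points are at least one apart and at least $n$ in absolute value. A union bound gives $\P(B_n)\to1$.

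On $B_n$, consider the set of all numbers within $3\sqrt v$ of one of the points. Its probability is at least $0.99p$ under $Q_0^1$, and at most $0.01p+o(p)$ under $Q^1_{6\sqrt v}$. Hence $\rho_{N_n}(F_n)\le6\sqrt v$.

Now average over the points. The probability that the noise sample uses some point twice is at most $1/n$. So the averaged law of $(\epsilon_i)_{0\le i\le n}$ is within $1/n$ of that of an i.i.d.\ sample from
\[
\bar F=(1-p)\cN(0,1)+p\cN(0,n^{20}).
\]
By joint convexity of $H^2$, $h_{\bar F}(u)\le|u|/2$. Proposition~\ref{prop:lower} and Lemma~\ref{lem:hell}, both with $N=n$, show that the averaged difference between power and size is at most $2(n\Delta_n^4)^{1/4}+2/n=o(1)$. Conditioning on $B_n$ changes this average by $o(1)$. Some realization in $B_n$ therefore has a difference of at most $o(1)$.
\end{proof}

\end{document}
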